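# Building the Best Fair ROC Is PSPACE-Hard

Claude

*Autonomous unpublished manuscript*

## Abstract

A score satisfies $\varepsilon_1$-Equalized ROC if, at every threshold, the operating points of any two protected groups are within $\mathcal L_1$ distance $\varepsilon$. Vummintala, Das and Gujar ask for the post-processing of a given classifier that maximizes AUC under this constraint. They propose a linear-time algorithm for two groups and leave optimality for several groups open. We show how far such a result can extend. For every fixed rational $\varepsilon\in(0,1/10]$, computing the optimal population AUC to a given number of bits is PSPACE-hard, and polynomial space suffices. This holds although the groups are disjoint, their ROC curves are known exactly, and randomization is unrestricted. Unconditionally, we construct classifiers with $3R+1$ groups and at most six score values per group for which every optimal fair ROC has at least $2^R$ linear pieces. Both many groups and high precision are needed for hardness. The problem has an exact polynomial-time algorithm for any fixed number of groups, and a fully polynomial approximation scheme in general.

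## 1 Introduction

A deployed risk score is often used with thresholds that were unknown when it was trained. It is therefore attractive to repair the score once, so that it is fair at all thresholds. Vummintala, Das and Gujar [1] formalize this requirement as $\varepsilon_1$-Equalized ROC. Their algorithm, FROC, moves sampled points of one group's ROC curve towards the other's. They state an optimality theorem for two groups under conditions on the curves. For more groups they suggest applying FROC repeatedly, and they leave optimality open.

**Why the problem looks easy.** At a single threshold, optimal post-processing is a small linear program for any number of groups. The groups interact only through the requirement that their operating points stay close in the plane. However, the decisions of a score must be nested across thresholds. We show that this coupling is enough to evaluate quantified Boolean formulas.

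**Our Approach:** We arrange that each group's ROC acts as a stiff wire. The AUC pushes some wires up and others down, and fairness prevents them from passing each other. When the forces decrease geometrically, each wire settles against the earlier ones. A constant number of new wires can double the number of gaps that remain. We use these gaps as the registers of an exponentially large tree, and further wires as its gates.

**Our Contributions:**

- Computing the optimal fair AUC is PSPACE-hard and can be done in polynomial space (Theorem 4.1).
- The optimal fair ROC can have exponentially many pieces (Theorem 4.2). Hence no polynomial-time extension of FROC that lists the operating points of its score is always optimal.
- For a fixed number of groups, the problem is exactly solvable in polynomial time, even when the curves intersect. For arbitrarily many groups it has an approximation scheme (Theorem 4.3).

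### 1.1 Related Work

**Fairness across thresholds.** Hardt, Price and Srebro [2] solve post-processing at one operating point by linear programming. Jiang and Dobriban [3] treat several approximate constraints using group ROC hulls. Threshold-independent criteria appear in [4, 5]. Nandy et al. [6] and Hsu et al. [7] optimize transitions between a prescribed number of score bins. Theorem 4.2 shows that exact optimality can require exponentially many bins.

Hardness is known for learning fair predictors within a hypothesis class [8], and for comparing two scores' AUCs over all population mixtures [9]. We know of no earlier complexity lower bound for the problem of [1].

**Tools.** Our problem is a special separated continuous linear program. Finite-piece solutions of such programs are studied by Pullan [10], and discretization schemes by Fleischer and Sethuraman [11]. Theorem 4.3 is in that tradition and uses sign-compatible decompositions as in [12]. Openings come from mathematical morphology [13]. Their connection with total-variation energies is known [14], and anisotropic energies are studied in [15]. We prove the one-dimensional statement that we need.

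## 2 Preliminaries

### 2.1 Scores and Fairness

There are disjoint groups $0,\dots,m$, a binary label $Y$, and a score $s$ with finitely many values. A *type* is a pair consisting of a group and a score value. An instance lists the rational probabilities of its $n$ types given $Y=0$ and given $Y=1$. Every type has positive probability, and every group contains both labels.

A *post-processing* $h$ assigns each type a distribution of real scores. At a threshold, let $(x_a,y_a)$ be the false and true positive rates of group $a$. Put $u_a=x_a+y_a$ and $v_a=y_a-x_a$. Bars denote the same quantities for the whole population.

**Definition 2.1 ($\varepsilon_1$-Equalized ROC [1]).** The score $h$ is *fair* if, at every threshold and for all groups $a,a'$,
$$|x_a-x_{a'}|+|y_a-y_{a'}|=\max\{|u_a-u_{a'}|,\,|v_a-v_{a'}|\}\le\varepsilon .$$

### 2.2 Problem Formulation

Let OPT be the largest population AUC of a fair post-processing, with ties counted as one half. This is the objective formulated in [1]. The geometric analysis there tracks the area under one group's curve. That is a different objective, and our lower bounds do not address it.

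Breaking ties at random preserves AUC and fairness. A score is therefore equivalent to a continuous nondecreasing *path* $\phi$ from $\mathbf 0$ to $\mathbf 1$ in $[0,1]^n$, which records each type's acceptance probability. Fairness confines the path to a convex polytope, and
$$\mathrm{AUC}=\int\bar y\,d\bar x=\frac12+\frac12\int_0^2\bar v\,d\bar u. \tag{1}$$
Paths parametrized by $\bar u$ are uniformly Lipschitz, so the optimum is attained.

## 3 Our Approach

### 3.1 Shapes and Wires

**Definition 3.1 (Opening).** A *shape* $K$ is the region on and below the graph of a concave piecewise-linear function $\Phi$ with slopes in $(-1,1)$, defined on a closed interval. The length $L$ of the interval is its *width*. A set *fits* under a function $c$ if it lies on or below the graph of $c$. The *opening* $O_Kc$ is the upper boundary of the union of all fitting translates of $K$:
$$O_Kc(t)=\max_{a}\min_{a'}\,[\,c(t+a'-a)-\Phi(a')+\Phi(a)\,]. \tag{2}$$

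Up to translation, a shape is a list of edges with slopes $\sigma_i$ and horizontal lengths $\ell_i$. Minkowski addition merges these lists. On $I=[-2,1]$, define
$$F_K(\sigma)=\sum_i\ell_i(\sigma-\sigma_i)_+,\qquad J_K(z)=\int_I\big(z-F_K(z')\big)\,dt.$$

**Definition 3.2 (Wire program).** A *floor wire* is a 1-Lipschitz function on $I$ with $z(-2)=-2$ and $z(1)=-1$. A *ceiling wire* has $z(-2)=1$ and $z(1)=0$ instead. A wire program specifies a number $0<\rho\le1/50$ and, for each $k=1,\dots,m$, a kind of wire and a shape $K_k$ of width at most $1/6$. Its value is
$$V=\max\sum_k\rho^kJ_{K_k}(\pm z_k),$$
subject to every floor wire being at most every ceiling wire. The sign is $+$ for floors and $-$ for ceilings. We write $\omega_k=\pm\rho^k$ with the same sign.

Every floor wire is at most $-|t|$, and every ceiling wire is at least $|t|-1$.

**Definition 3.3 (Ideal wires).** Start with $f=|t|-1$ and $c=-|t|$ on $\mathbb R$, and process the wires in order.

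- For a floor, set $z_k^*=O_{K_k}c$ and $f\leftarrow\max(f,z_k^*)$.
- For a ceiling, set $z_k^*=-O_{K_k}(-f)$ and $c\leftarrow\min(c,z_k^*)$.

On $[-\frac12,\frac12]$ we always have $f\le c$. Outside that interval, $f$ and $c$ never change.

### 3.2 From Wires to a Classifier

Let $F_k(\sigma)=F_{K_k}(\pm\sigma)$, and let $\Sigma_k$ consist of $\pm1$ and the kinks of $F_k$. A *budget* $b$ consists of numbers $b_{k\sigma}\ge0$, for $\sigma\in\Sigma_k$, with
$$\sum_\sigma b_{k\sigma}=3,\qquad\sum_\sigma\sigma b_{k\sigma}=z_k(1)-z_k(-2).$$
A *schedule* consists of nondecreasing functions $\chi_{k\sigma}$ on $I$, running from $0$ to $b_{k\sigma}$, with $\sum_\sigma\chi_{k\sigma}(t)=t+2$. It defines wires $z_k=z_k(-2)+\sum_\sigma\sigma\chi_{k\sigma}$. It is *feasible* if the floors are at most the ceilings. Let $W(b)$ be the maximum of $\sum_k\omega_k\int_Iz_k$ over feasible schedules. Straight wires are always feasible.

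Put $\kappa=\varepsilon/3$. For small $\gamma>0$, put $\eta=\gamma^2/m^2$. The instance $\mathcal I(b,\gamma)$ has the following types. Each pair gives the type's share of its group's negatives and positives.

- Group $0$ has types $(6\kappa,9\kappa)$ and $(1-6\kappa,1-9\kappa)$.
- Group $k\ge1$ has a *first* type $(0,3\kappa)$, and a *working* type $\frac12\kappa b_{k\sigma}(3+\sigma,5+\sigma)$ whenever $b_{k\sigma}>0$. Its *last* type is the remainder: $(1-5\kappa,1-11\kappa)$ for a floor and $(1-4\kappa,1-10\kappa)$ for a ceiling.

Group $k\ge1$ contains a fraction $\pi_k^+=3\eta(1+\gamma\omega_k)$ of all positives and $\pi_k^-=2\eta(1-\gamma\omega_k)$ of all negatives. Group $0$ contains the rest. We may take $s$ to be the conditional probability of $Y=1$, so the given classifier is calibrated within groups.

### 3.3 Multiplying Corners

We add wires in $R$ rounds, floors in odd rounds and ceilings in even rounds. For a small $\delta$, put
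$$\lambda_j=\delta^{2j},\qquad r_j=\delta^{2j+1}.$$
Let $g_0=-|t|$. For $j\ge1$, let $g_j$ be the function, $f$ or $c$, just updated by round $j$. We describe odd rounds. Even rounds are their mirror images under $(f,c)\mapsto(-c,-f)$.

**Definition 3.4 (Corner).** Before an odd round $j$, there is a *ceiling corner* with apex $p=(p_1,p_2)$ and *band* $[\sigma-w,\sigma+w]$ if
$$c(t)=p_2+\sigma(t-p_1)-w|t-p_1|\quad\text{and}\quad c(t)-f(t)\ge r_{j-1}$$
on the *window* $|t-p_1|\le r_{j-1}$. The *half-window* has half this radius. Local coordinates $(T,Z)$ denote the point $p+\lambda_j(T,\sigma T+wZ)$, so the corner is the wedge $Z=-|T|$.

A *pattern* consists of three concave *caps*. Each is the minimum of $-|T|$ and one of the functions listed below. The maximum of the caps has convex kinks, which we designate as the *children*.

**Definition 3.5 (Patterns).**

- **Keep** uses $-1+T/2$ and, twice, $-1-T/2$. Its child is $(0,-1)$, with local slopes $\pm\frac12$.
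- **Double** uses $-1-|T|/2$, $-2+T/2$ and $-2-T/2$. Its children are $(\pm1,-\frac32)$, both with local slopes $\pm\frac12$.
- **Split** has as children the *sites* $(i,\,-N-\frac{i^2}{4N})$, for $i=-N,\dots,N$. Its first function is the minimum, over $i$, of the lines through site $i$ with slope $-\frac{i}{2N}+\frac1{8N}$. The other two use the slopes $-\frac{i}{2N}-\frac1{8N}$.

In Split, each line passes at least $\frac1{8N}$ above every other site. So the caps pass through all sites, and the sites have disjoint bands. These caps equal $-|T|$ for $|T|\ge5N/3$.

We maintain *live classes* of corners. Corners in one class share a band, and different classes have disjoint bands. Initially there is one corner, at the origin, with band $[-1,1]$.

Each round assigns a pattern to every live class and adds three *standard* wires. The $i$th standard shape consists of the bounded edges of the $i$th cap of every live class, converted from local coordinates. Each class contributes its edges once. The children, grouped by band, form the new live classes.

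### 3.4 Gates

Take a quantified Boolean formula with $D$ variables and a matrix in disjunctive normal form (DNF). Deciding its truth is PSPACE-complete [16]. Put $N=8D$.

The initial corner is the root *node*. For $d=0,\dots,D$, round $2d+1$ applies Split to the nodes of depth $d$. If $d<D$, the next round applies Double to site $0$. This gives each node $\nu$ a left child $\nu0$ and a right child $\nu1$. Node bands are centered at $0$, so these children differ by the translation $(2\lambda_{2d+2},0)$.

The other sites are the node's *registers*. Every class receives Keep unless stated otherwise, and we identify a register with its successive descendants. Registers of the same depth and index form one class.

After the tree is built, each odd round $j$ evaluates one *target* class, which then ceases to be live. A target's apex $p$ before this round is its *final apex*, and its *probe* is $p-(0,w\lambda_j/2)$.

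**Definition 3.6 (Gate).** Let $S$ be the first standard shape of the round with the target class's edges removed. A *term* is a finite set $E$ of vectors. Let $P_E$ be the shape bounded by the upper convex hull of $E\cup\{0\}$. A gate adds one floor wire of shape $S+P_E$ for each of its terms.

We use three kinds of gates. Their vectors lead from the target's final apex to probes of registers evaluated earlier. These vectors are the same at all nodes of a given depth.

1. **Local** computes a monotone DNF of other registers of the same node, with one term per conjunction. Constants are allowed.
2. **Up** copies a register of a specified child.
3. **Down** copies a register of $\nu$ with positive index into $\nu0$, and one with negative index into $\nu1$. It has one term for each child.

Going down the tree, we store at each node the values of the literals assigned so far. An old literal is copied to both sides of the node and passed Down. For a new literal, we put opposite constants on the two sides and pass them Down. A Local gate evaluates the matrix at the leaves. Up and Local gates then evaluate the quantifiers.

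Finally, we copy the answer into the root registers $-N$ and $N$ and run one more even round. This takes $R=O(D^2)$ rounds and polynomially many wires.

## 4 Theoretical Analysis

### 4.1 Lower Bounds

Fix a rational $\varepsilon\in(0,1/10]$.

**Theorem 4.1 (Complexity).** Given an instance and an integer $B$ in unary, computing OPT within $2^{-B}$ is PSPACE-hard under polynomial-time Turing reductions. It can be done in polynomial space.

**Theorem 4.2 (Size).** For every $R\ge1$ there is an instance with $3R+1$ groups, at most six score values per group, and description length polynomial in $R$, for which the population ROC of every optimal fair score has at least $2^R$ linear pieces.

The proofs are in the appendix and have three steps.

*Step 1: optimal wires are nearly ideal.*

**Lemma 1.** Feasible wires with objective at least $V-\rho^{m+1}$ satisfy $\|z_k-z_k^*\|_\infty=O(m\rho^{1/4})$ for all $k$.

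*Step 2: fair post-processing simulates wires.*

**Lemma 2.** For rational data there is a polynomial-time computable rational $C$ such that
$$\mathrm{OPT}(\mathcal I(b,\gamma))=C+6\eta\kappa^2\gamma\,\big(W(b)+O(\sqrt\gamma)\big).$$
An optimal path with $M$ linear pieces gives a feasible schedule of value $W(b)-O(\sqrt\gamma)$ whose wires have at most $M$ pieces each. The implied constants depend only on $\varepsilon$.

*Step 3: ideal wires compute.* Take $\delta=(8N)^{-C_0R}$ for a sufficiently large absolute integer $C_0$. Put $N=1$ if Split is not used.

**Lemma 3.** On the half-window of each live corner, the three standard wires equal the three caps. Unless the corner is a target, $g_j$ is the maximum of these caps in local coordinates, and the children are corners.

**Lemma 4.** Suppose a register with final apex $p$ is evaluated in round $j$. If its intended value is true, then $f=c$ on its half-window after that round. If it is false, then $f(p_1)\le p_2-w\lambda_j$ after that round.

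### 4.2 Upper Bounds

**Theorem 4.3.** With $m+1\ge2$ groups and $n$ types, every optimal population ROC has $n^{O(m)}$ linear pieces. An optimal fair score can be computed exactly in time $n^{O(m)}$ times a polynomial in the input length. A fair score with AUC at least $\mathrm{OPT}-\xi$ can be computed in time polynomial in the input length and $1/\xi$.

Thus, with six score values per group, the worst-case number of pieces lies between $2^{\Omega(m)}$ and $2^{O(m\log m)}$.

## 5 Conclusion

Exact AUC optimality under $\varepsilon_1$-Equalized ROC is attainable in polynomial time for any fixed number of groups. For an unbounded number, the optimum can be exponentially large to list and its value is PSPACE-hard to compute. Our hard instances use very small groups and very fine differences in AUC. Theorem 4.3 shows that fine differences are unavoidable. Other norms, and groups of comparable size, remain open.

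# Appendix

## A Wires

For 1-Lipschitz $c$, the opening has the following properties.

- **(O1)** It is 1-Lipschitz, and $c-2L\le O_Kc\le c$.
- **(O2)** Its value at $t$ depends only on $c$ on $[t-L,t+L]$. It fixes affine functions.
- **(O3)** $O_{K+K'}c\le O_Kc$.
- **(O4)** The opening of a concave wedge cuts its corner with exactly those edges of $K$ whose slopes lie strictly between the wedge's two slopes.

The first two follow from (2). The third holds because $K+K'$ is a union of translates of $K$. For the fourth, every fitting translate is obtained from the one touching both lines by a shift in the wedge's cone.

We also use the following **repair**. The straight floor wire lies at least $1/3$ below every ceiling wire. If a floor exceeds some ceilings by at most $e\le1/3$, mixing it with the straight floor at weight $3e$ removes the violation. On wires, $J_K$ is concave and $|J_K|\le10$, so the repair costs $O(e)$.

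**Lemma A.** Let $c$ be 1-Lipschitz, and affine within distance $1/2$ of each endpoint of $I$. Call $z$ *admissible* if it is 1-Lipschitz, at most $c$, and equal to $c$ at both endpoints. Put $z^*=O_Kc$.

(a) If $L\le1/3$, then $z^*$ maximizes $J_K$ among admissible functions.

(b) Let $L\le1/6$ and $0<\xi<1$. If an admissible $z$ lies on one side of $z^*$ and $J_K(z)\ge J_K(z^*)-\xi$, then $\|z-z^*\|_\infty\le3\xi^{1/4}$.

*Proof.* (a) Extend a translate of $\Phi$ with base $[a,a+L]$ to a function $\psi$ on $\mathbb R$, using slope $1$ on the left and $-1$ on the right. By (O1), $z^*$ is the supremum of the extensions of the fitting translates.

Let $q(t)$ be $a+L-t$ clipped to $[0,L]$. Then $q\in\partial F_K(\psi')$ almost everywhere. If $z=\psi$ at the ends of an interval $U$, integration by parts gives
$$\int_U\big(F_K(z')-F_K(\psi')\big)\ge\int_Uq\,(z-\psi)'=\int_{U\cap[a,a+L]}(z-\psi).$$
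Hence replacing $z$ by $\psi$ on $U$ does not decrease $J_K$ in either of two cases: when $U\subseteq[a,a+L]$, and when $\psi\ge z$ on $U$.

Suppose $z^*(t_0)<c(t_0)$. For $a\in[t_0-L,t_0]$, the highest fitting translate with base $[a,a+L]$ touches $c$, but not at $t_0$. The values of $a$ with a contact to the left of $t_0$ form a nonempty closed set, as do those with a contact to the right. By connectedness, some translate $\psi$ has contacts on both sides. The difference of two translates of a concave function is monotone, so no fitting translate exceeds $\psi$ between these contacts. Thus $z^*=\psi$ there.

The first replacement case now applies on every component of $\{z>z^*\}$, and gives $J_K(z)\le J_K(\min(z,z^*))$. Next take successive maxima with a countable dense family of fitting extensions. By the second case, $J_K$ does not decrease. The functions converge uniformly to $z^*$, and $J_K$ is upper semicontinuous because $F_K$ is convex. This proves (a).

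(b) For $\theta=1\pm\sqrt\xi$, let $z_\theta=O_{\theta K}c$. By (2), $\|z_\theta-z^*\|_\infty\le2L\sqrt\xi$. Also $J_{\theta K}(z)=\theta J_K(z)+(1-\theta)\int z$. Applying (a) to $\theta K$ and then to $K$ gives
$$(1-\theta)\int_I(z-z_\theta)\le\theta\big(J_K(z_\theta)-J_K(z)\big)\le2\xi.$$
The two choices of $\theta$ yield $|\int_I(z-z^*)|\le3\sqrt\xi$. The difference $z-z^*$ has one sign, is 2-Lipschitz, and vanishes at the endpoints. So $\frac12\|z-z^*\|_\infty^2\le3\sqrt\xi$. ∎

**Proof of Lemma 1.** Suppose the wires before $k$ are within $e$ of ideal. By symmetry let $z=z_k$ be a floor, and write $J=J_{K_k}$. Then $z\le c+e$, where $c$ is the ideal ceiling at that stage.

Both $\min(z,z_k^*+e)$ and $\max(z,z_k^*-e)$ are floor wires compatible with the earlier wires. Either extends to a feasible solution: make every later floor $\max(-t-4,t-2)$ and every later ceiling $\min(t+3,1-t)$. By near-optimality, either replacement increases $J$ by at most $\rho+20\rho/(1-\rho)\le41\rho$.

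Now use the identity
$$J(\min(z,\zeta))+J(\max(z,\zeta))=J(z)+J(\zeta)$$
with $\zeta=z_k^*\pm e$, and shift by a constant. It shows that the admissible functions $\max(z-e,z_k^*)$ and $\min(z+e,z_k^*)$ are both within $41\rho$ of optimal. Lemma A(b) gives $\|z-z_k^*\|_\infty\le e+3(41\rho)^{1/4}$. Induction completes the proof. ∎

## B Proof of Lemma 2

**An upper bound for every fair path.** Let $\alpha,\beta$ be the acceptance probabilities of the two types of group $0$. Expand $\mathrm{AUC}=\sum_{a,a'}\pi_a^+\pi_{a'}^-\int y_a\,dx_{a'}$ and integrate by parts. Up to an error $O(m^2\eta^2)=O(\eta\gamma^2)$, it equals
$$\pi_0^+\pi_0^-\int y_0\,dx_0+\sum_{k\ge1}\Big[\pi_k^-+18\eta\kappa\int(v_k+\gamma\omega_ku_k)\,d\alpha+\eta\int\Lambda_k\,d\beta\Big],$$
where
$$\Lambda_k=3(1+\gamma\omega_k)(1-6\kappa)y_k-2(1-\gamma\omega_k)(1-9\kappa)x_k.$$
We bound three parts of this expression.

First, $\int y_0\,dx_0$ is largest when group $0$ accepts its types in the listed order.

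Second, $v_0=3\kappa(\alpha-\beta)$, so fairness gives
$$\Delta_k:=3\kappa(1+\alpha)-v_k\ge3\kappa\beta\ge0.$$

Third, $\Lambda_k$ increases with $v_k$ at fixed $u_k$. For small $\gamma$ it also increases along the last type. Indeed, at $\gamma=0$ that increment is at least $1-23\kappa+108\kappa^2\ge7/30$. The point $(x_k,y_k)$ lies on or below the line through $(1,1)$ in the direction of the last type. Also
$$u_k\le\min\{2,\,18\kappa+(2-15\kappa)\beta\}.$$
Thus $\Lambda_k$ is at most its value at the point of that line where this inequality is tight. That value is an explicit piecewise-linear function of $\beta$.

Together these give, for an explicit rational $C_1$,
$$\mathrm{AUC}\le C_1+18\eta\kappa\sum_k\int(\gamma\omega_ku_k-\Delta_k)\,d\alpha+O(\eta\gamma^2). \tag{3}$$

**From a schedule to a path.** Begin by accepting the first types of all groups $k\ge1$ simultaneously. Then let $\alpha=(t+2)/3$ and accept the working types according to the schedule. During this phase $\Delta_k=0$, and
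$$u_k-15\kappa\alpha=\begin{cases}\kappa(z_k(t)-t+3)&\text{for floors},\\ \kappa(z_k(t)-t)&\text{for ceilings}.\end{cases} \tag{4}$$
These offsets from $u_0$ lie in $[\kappa,3\kappa]$ and $[-\kappa,3\kappa]$, respectively. Two ceiling wires differ by at most $3$. So the only remaining fairness constraint is that floors be at most ceilings, which holds.

Next pause group $0$ and move the others linearly along their last types to $u_k=18\kappa$. There $v_0=3\kappa$ and $v_k\in[3\kappa,6\kappa]$, so the state is fair. Finally increase $\beta$, keeping $u_k=\min(2,u_0+3\kappa)$. The state at which the $u_k$ reach $2$ is fair, and the intermediate states are fair by convexity.

This path attains all three bounds. With (4), this gives the lower estimate for OPT and defines $C$.

**From an optimal path to a schedule.** The lower estimate and (3) imply $\sum_k\int\Delta_k\,d\alpha=O(\gamma)$. Identify a value of $\alpha$ with the first moment at which it is reached. Call it *good* if $\sum_k\Delta_k\le\sqrt\gamma$. The other values have measure $O(\sqrt\gamma)$. Write $\approx$ for equality up to $O(\sqrt\gamma)$, and choose good values $\alpha_1\approx0$ and $\alpha_2\approx1$.

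At $\alpha_1$ we have $\beta\approx0$, $v_k\approx3\kappa$ and $u_k\le3\kappa+O(\sqrt\gamma)$. Hence $x_k\approx0$. Every type except the first has $y\le2x$, so the first type is accepted with probability $\approx1$.

At $\alpha_2$ we have $v_k\approx6\kappa$. The first and working types contribute $6\kappa$ to $v_k$ in total, and the last contributes $-6\kappa$. So the last type is accepted with probability $\approx0$.

By monotonicity, both conclusions hold throughout $[\alpha_1,\alpha_2]$. At good values in that interval, therefore, $\sum_\sigma b_{k\sigma}\phi_{k\sigma}\approx3\alpha$.

Define a schedule by $\chi_{k\sigma}=b_{k\sigma}\phi_{k\sigma}$, parametrized in each group so that these sum to $t+2$. This creates no new linear pieces. At the good values, (4) holds up to $O(\sqrt\gamma)$ with $t=3\alpha-2$. By fairness and the Lipschitz bound, floors exceed ceilings by $O(\sqrt\gamma)$ at most, on all of $I$.

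The repair makes the schedule feasible without changing its budget or adding pieces. Substituting in (3) bounds the AUC by $C+6\eta\kappa^2\gamma(\text{value of this schedule}+O(\sqrt\gamma))$. Both claims follow. ∎

## C Correctness of the Construction

In the geometric estimates here and in Appendix D, $O$ and $\Omega$ hide factors $(8N)^{\pm O(R)}$ that are independent of $\delta$. This covers all band widths, pattern sizes and numbers of classes. Our choice of $\delta$ makes each ratio in $\lambda_j\gg r_j\gg\lambda_{j+1}$ dominate these factors.

The standard shapes of round $j$ have width $O(\lambda_j)$, and gate shapes have width $O(\lambda_1)<1/6$. Apexes and probes are sums of scaled pattern coordinates, so all data have polynomial bit length.

By (O1), after round $i+1$ we have $c-f=O(\lambda_{i+1})$ on $[-\frac12,\frac12]$. One of these two functions is $g_i$, and all later ones lie between them. Thus, at all times after round $i$,
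$$c\ge g_i-O(\lambda_{i+1})\quad\text{on }[-\tfrac12,\tfrac12]. \tag{5}$$

**Proof of Lemma 3.** The live bands are disjoint. By (O2) and (O4), the standard openings on a half-window are exactly that class's caps.

At a corner that is not a target, $O_Sc$ is the first cap. By (O3), no gate wire exceeds it. The old floor is at least $r_{j-1}$ below $c$, whereas the caps are only $O(\lambda_j)$ below. So $g_j$ is the maximum of the caps.

Each child has two straight sides of length $\Omega(\lambda_j)$ and lies $\Omega(\lambda_j)$ below $c$. Since $r_j\ll\lambda_j$, it is a corner. ∎

**Lemma B (Visibility).** Let $p,q$ be apexes of ceiling corners descending from different sites of one Split. Suppose $c$ still agrees with both wedges on their half-windows. Then the segment $pq$ lies in both wedges. Moreover, $c$ exceeds the segment by $\Omega(\tau)$ at horizontal distance $\tau$ from the nearer endpoint.

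*Proof.* Let the Split occur in round $j$. In its local coordinates, the chord between sites $i<i'$ has slope $-(i+i')/(4N)$. This is at least $1/(8N)$ below the left site's band, and at least that far above the right site's band. Each of $p,q$ is within $O(\lambda_{j+1})$ of its site. So $pq$ has the same separation from these bands, with margin $\Omega(1)$. Descendants have nested bands, which proves the first claim.

Suppose $p$ is the nearer endpoint. Let $p^{(j)},\dots,p^{(j')}=p$ be its line of descent, indexed by the round of creation. There are three ranges of $\tau$.

- If $\tau\le r_{j'}/4$, use the wedge at $p$ and the separation of slopes.
- Suppose $r_i/4\le\tau\le r_{i-1}/4$ with $j<i\le j'$. On the half-window of $p^{(i-1)}$, the function $g_i$ has slopes in the site's band and passes through $p^{(i)}=p+O(\lambda_{i+1})$. By (5), the clearance is $\Omega(\tau)-O(\lambda_{i+1})=\Omega(\tau)$.
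- If $\tau\ge r_j/4$, use that $c$ lies above the first cap of the Split. This concave cap exceeds the chord between the sites by $\Omega(\tau)$. The segment $pq$ is within $O(\lambda_{j+1})$ of that chord. ∎

**Proof of Lemma 4.** We use induction over gate rounds. Call the points of $p+E$ the *feet* of the term $E$ at $p$. Let $\Gamma=\{(t,y):y\le\sigma t-w|t|\}$ be the cone of the target's wedge. The shape $S$ has no edge in the target's band, so we can translate it to satisfy $0\in S\subseteq\Gamma$. The slope calculation in Lemma B also gives $0\in P_E\subseteq\Gamma$.

*True value.* Some term has as its feet only probes of true registers. These registers and the target descend from distinct sites of one Split. At a true register $f=c$, so its wedge has not changed, and Lemma B applies.

Each top edge of $p+P_E$ is a segment between final apexes, lowered by $\Omega(\lambda_{j-2})$ at each end that is a probe. So the top of $p+P_E$ has clearance $\Omega(r_{j-1})$ outside the half-window of $p$. Inside the half-window it lies in $p+\Gamma$.

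Consequently, $p+P_E+e$ fits for every $e\in\Gamma$ of size $O(\lambda_j)$. In particular, $q+S+P_E$ fits for every point $q$ of the wedge within $O(\lambda_j)$ of $p$. The gate raises $f$ to $c$ at these points. On the rest of the half-window, the standard caps already equal $c$.

*False value.* We first show that every term has a foot $\Omega(\lambda_{j-1})$ above $c$.

If a foot is the probe of a false register evaluated in round $j'<j$, then round $j'+1$ lowered $c$ to within $O(\lambda_{j'+1})$ of $f$. By induction, the probe is $\Omega(\lambda_{j'})$ above $c$.

The only other case is a Down term placed at the child for which it was not intended. Let $i$ be the round of the corresponding Double. The term intended for $\nu0$, when placed at $\nu1$, has its foot $2\lambda_i$ to the right of a probe with positive index. That probe is within $O(\lambda_{i+1})$ of the graph of $g_i$, whose slopes there are $-\Omega(1)$. Since $i$ is even, $c\le g_i$. So the foot is $\Omega(\lambda_i)$ above $c$. The other term is symmetric.

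Now suppose a fitting translate $q+S+P_E$ contains $p'=p-(0,w\lambda_j)$. The segment $p'q$ fits under $c$ and lies in $p'-\Gamma$. Within the window, these two conditions read
$$-1+|T|\le Z\le-|T|.$$
The segment therefore cannot leave $|T|\le1/2$, and $q=p+O(\lambda_j)$. But then the translate contains a point within $O(\lambda_j)$ of each foot, so it does not fit.

Thus no gate wire reaches $p'$. Neither the Keep caps nor the old floor exceed it. ∎

## D Proofs of Theorems 4.1 and 4.2

### D.1 Computing wire values from OPT

Mixing schedules shows that $W$ is concave. Moreover,
$$V=\max_b\Big[W(b)-\sum_{k,\sigma}\rho^kF_k(\sigma)b_{k\sigma}\Big]. \tag{6}$$
Indeed, Jensen's inequality gives $\int F_k(z_k')\le\sum_\sigma F_k(\sigma)b_{k\sigma}$ for every schedule. Conversely, given a wire, write $z_k'(t)$ as a mixture of its two neighbors in $\Sigma_k$. Integrating the weights gives a budget and a schedule with equality.

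By Lemma 2, an oracle for OPT evaluates the bracket in (6) to any polynomial number of bits. We use the following theorem [17, §4.3]: for a convex body with known inner and outer balls, weak linear optimization reduces in polynomial time to weak membership.

Apply it to the region under the graph of this bounded concave function, truncated below. We work in the affine hull of the budget polytope. That polytope is explicit and rational, so suitable balls can be computed. Hence the oracle yields $V$, and a nearly optimal rational budget, to polynomially many bits in polynomial time.

### D.2 Reading the answer

Let $c$ be the final ideal ceiling of Section 3.4. For any shape $K$ of width at most $1/6$, we can now approximate $J_K(O_Kc)$. Append a floor wire of shape $K$, and let $V'$ be the new value. Then
$$V'-V=\rho^{m+1}\big(J_K(O_Kc)+O(m\rho^{1/4})\big). \tag{7}$$
For the lower estimate, append a repaired copy of $O_Kc$ to an optimal solution of the old program. For the upper estimate, take an optimal solution of the new program, repair its last wire to lie under $c$, and apply Lemma A(a). Lemma 1 bounds both repairs.

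Let $p,q$ be the final apexes of the root registers $-N,N$. Their abscissas are $\mp N\lambda_1$ and their heights are $-\frac54N\lambda_1+O(\lambda_2)$. Write their line as $y=\sigma t+H_0$, where $\sigma=O(\delta^2)$. Put $\ell_0=2N\lambda_1$ and $r=r_j$, where $j$ is the last gate round.

A *bar* is a segment of slope $\sigma$, and its *level* is its value of $y-\sigma t$. Let $H(\ell)$ be the highest level at which a bar of horizontal length $\ell$ fits under $c$.

If the formula is true, Lemmas 4 and B give $H(\ell_0)\ge H_0$.

If it is false, then $H(\ell_0-r)\le H_0-r$. Indeed, a fitting bar at a higher level lies under $-|t|$, hence within $|t|\le1.3N\lambda_1$. Its length forces it to come within $r$ of the abscissa of $p$ or $q$. There $c$ is $\Omega(\lambda_j)$ below the line $pq$, a contradiction.

For $\ell\in\{\ell_0-r,\ell_0\}$, let $z_\ell$ be the opening of $c$ by the one-edge shape $(\sigma,\ell)$, and let $J(\ell)$ be its value under that shape's functional.

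Every fitting bar of either length can be prolonged to $t=0$ under $c$. To see this, note that a bar missing $t=0$ reaches $|t|>\frac53N\lambda_1$. There $c$ equals the root's first cap. The bar's line is below this concave cap both there and at $0$, and the cap is below $c$.

It follows that every nonempty superlevel set of $z_\ell-\sigma t$ is an interval containing $0$. Hence
$$\int_I(z_\ell'-\sigma)_+=H(\ell)+2-2\sigma.$$
By Lemma A(a), each of the two openings maximizes its own functional. Comparing them gives
$$H(\ell_0)\le\frac{J(\ell_0-r)-J(\ell_0)}r-2+2\sigma\le H(\ell_0-r).$$
The middle quantity is at least $H_0$ for a true formula and at most $H_0-r$ for a false one. So computing both values of $J$ within $r^2/8$ decides the formula. By (7), a $\rho$ of polynomial bit length suffices. This proves hardness.

### D.3 Polynomial space

Consider monotone lattice paths of mesh $1/M$ in $[0,1]^n$. Rounding a fair path down gives a lattice path that can be traversed alongside it at sup-distance at most $1/M$. Its disparity is at most $\varepsilon+4/M$, and its AUC differs by at most $2/M$.

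Conversely, take any lattice path with that disparity. Mix it, at weight $4/(\varepsilon M)$, with the path that accepts all types equally. The result is fair, and the AUC changes by $O(1/M)$.

For $M=2^{B+O(1)}$, a nondeterministic machine can guess such a path step by step, storing only its position and the accumulated area. Savitch's theorem, NPSPACE = PSPACE [18], and binary search complete the proof of Theorem 4.1. ∎

### D.4 Proof of Theorem 4.2

Apply Double in each of $R$ rounds. There is always one live class, and there are $3R$ wires. Each shape has at most two edges, so each group has at most six types.

Before round $R$ there are $2^{R-1}$ corners with disjoint windows. By Lemma 3, the first ideal wire of that round has a local extremum of prominence $\Omega(\lambda_R)$ in each window. Every piecewise-linear function within $r_R$ of it therefore has at least $2^R$ pieces.

Choose $\rho$ so that the error in Lemma 1 is below $r_R$. Choose a rational $b$ within $\rho^{m+1}/2$ of optimal in (6). Choose $\gamma$ so that the schedule error in Lemma 2 is below $\rho^{m+1}/2$. All three can have polynomial bit length, $b$ by Section D.1.

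Suppose an optimal score for $\mathcal I(b,\gamma)$ has a population ROC with $M$ pieces. Replace its path by a chord over each piece. This preserves fairness and AUC. Lemma 2 then gives wires with at most $M$ pieces and objective at least $V-\rho^{m+1}$. Lemma 1 forces $M\ge2^R$. ∎

## E Proof of Theorem 4.3

Write fairness as $G\phi\le\varepsilon\mathbf1$. The matrix $G$ has $O(m^2)$ rows and rank at most $2m$. The hyperplanes $G_id=0$ cut the simplex $\{d\ge0:\bar u(d)=1\}$ into polytopes. Let $\mathcal D$ be the set of all their vertices. Each vertex has at most $2m+1$ nonzero coordinates and is determined by its support and at most $2m$ rows of $G$. So $\mathcal D$ has size $n^{O(m)}$ and can be enumerated within the stated time.

Parametrize an optimal path by $\bar u$. Then $\bar v$ is concave, since otherwise a chord would improve (1).

Fix a point $u$ of differentiability of the path. Write $(\phi(u+e)-\phi(u))/e$ as a convex combination $\sum_d\mu_dd$ of the vertices of one polytope. Replace this part of the path by the corresponding moves, in decreasing order of $\bar v(d)$. Every row of $G$ is monotone along the replacement, so it is fair. Its area above the chord in the $(\bar u,\bar v)$ plane is
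$$\frac{e^2}2\sum_{d,d'}\mu_d\mu_{d'}\big(\bar v(d)-\bar v(d')\big)_+.$$
The original area above the chord is $o(e^2)$. By optimality and compactness, $\phi'(u)$ is a convex combination of elements of $\mathcal D$ that all have the same value of $\bar v$.

Let $\theta_1>\dots>\theta_M$ be the values of $\bar v$ on $\mathcal D$. The concave function $\bar v$ has only these slopes, which proves the bound on the number of pieces. The increment of $\phi$ over the piece of slope $\theta_i$ is a nonnegative combination of directions with $\bar v(d)=\theta_i$.

It therefore suffices to choose numbers $\ell_d\ge0$ such that the points
$$\phi_i=\sum_{d:\ \bar v(d)\ge\theta_i}\ell_dd$$
are fair and $\phi_M=\mathbf1$. These constraints are linear. Put $U_i=\bar u(\phi_i)$. The polygonal path through these points has
$$\int_0^2\bar v\,d\bar u=2\theta_M+\sum_{i<M}(\theta_i-\theta_{i+1})\Big(2U_i-\frac{U_i^2}2\Big).$$
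This is a concave quadratic function of $\ell$. Rational convex quadratic programs are exactly solvable in polynomial time [19], which gives the exact algorithm.

For the approximation scheme, restrict to paths that are linear between $O(1/\xi)$ equally spaced values of $\bar u$. By (1), optimizing over them is a linear program. Since $\bar v$ is 1-Lipschitz in $\bar u$, interpolating an optimal path loses at most $\xi$. ∎
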